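# The Optimal Locality of Value-to-Go in Online Bayesian Matching on Geometric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayderi, Saberi, Vitercik and Wikum (ICML 2024) proved that, on sparse bipartite random geometric graphs with $N$ nodes, the value-to-go of online Bayesian matching can be approximated from neighborhoods of radius $O(\log N)$. We determine the optimal radius. For relative error $\epsilon$, it is $\Theta(1/\epsilon)$ in dimensions one and two, and $\Theta(\epsilon^{-1}\log\log N)$ in every fixed dimension from three on. Our estimators are accurate for all weights, arrival probabilities and matching states simultaneously. They run in polynomial time up to logarithmic expected degree, whereas the earlier theorem assumes constant expected degree. The lower bounds are unconditional and hold for uniform embeddings and unit weights.

## 1 Introduction

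Ridesharing and crowdsourcing platforms must assign each request before seeing the next. *Online Bayesian Bipartite Matching (OBBM)* models this task by a known weighted graph whose online nodes appear in sequence, each with a known probability. The best online algorithm ranks its options by their *value-to-go (VTG)*, the expected weight that optimal play can still collect.

VTG is hard to compute, and Hayderi et al. [12] proposed learning it with a graph neural network (GNN). A GNN of depth $r$ sees $r$ hops around each node, so the approach rests on VTG being nearly local. Their main theorem establishes this for *bipartite random geometric graphs (b-RGGs)*. If the embeddings are $\beta$-smooth in $[0,1]^d$ and the connection threshold is $\Delta=O(N^{-1/d})$, then radius $O(\beta\log N)$ suffices for any fixed relative error. Their balls-into-bins lemma saves a further factor of $\log\log N$. We ask how large the radius has to be.

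### 1.1 Our contributions

In the regime of [12], we answer this question up to absolute constants.

| Dimension | Hayderi et al. | Theorem 3.6 | Theorem 4.5 |
|---|---|---|---|
| $d\le2$ | $O_\epsilon(\beta\log N)$ | $O(1/\epsilon)$ | $\Omega(1/\epsilon)$ |
| $d\ge3$ | $O_\epsilon(\beta\log N)$ | $O(\epsilon^{-1}\log\log N)$ | $\Omega(\epsilon^{-1}\log\log N)$ |

The table concerns estimators that, like the one in [12], add up one term per neighborhood. For $d\ge3$, the same two bounds hold for arbitrary functions of unlabeled neighborhoods.

**Key challenges.** A random grid splits a b-RGG into pieces of geometric diameter $O(d\Delta/\epsilon)$, which suggests that a constant radius should always suffice. But nearby nodes on the same side of the graph need not be close in hops. A single grid cell can contain a long induced path, and the cells with complicated structure may carry all of the value. The radius therefore depends on which bipartite graphs fit into a bounded region.

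**Theoretical guarantees.** We decompose the graph in its hop metric. This reduces the radius exponentially in every dimension, and in the plane it removes the dependence on $N$, $\beta$ and $\Delta$. The decomposition also gives a $(1-\epsilon)$-optimal matching algorithm whose decisions are local.

**Lower bounds.** We show that a bounded region of $\mathbb R^3$ can hold subdivisions of arbitrarily large graphs with logarithmic girth and average degree at least 16. These occur in the random graph. On them, VTG measures how nearly a system of parity equations can be satisfied, which small neighborhoods do not reveal.

### 1.2 Related work

**Online Bayesian bipartite matching.** Papadimitriou et al. [18] showed that approximating the online optimum within some constant is PSPACE-hard. Our hard instances adapt their gadget of certain "variable" arrivals followed by rare "clause" arrivals. Teng and Yang [20] encode cuts in a related way. Okada et al. [17] recently used GNNs to learn values in dynamic matching. We know of no earlier improvement of the radius in [12], and no lower bound on it.

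**Graph decompositions.** The passage from random partitions to VTG estimates is due to [12]. We apply it to the exponential-shift partitions of Miller, Peng and Xu [16]. In the plane we combine the partitions of Klein, Plotkin and Rao [13] with the planar emulators of Chang et al. [2], whose existence Davies [4] proved independently.

**Limits of local computation.** High girth is a standard obstacle for local algorithms, and Le and Weber [14] use it to bound GNN depth. Chang and Li [3] subdivide edges to obtain $\Omega(\epsilon^{-1}\log n)$ distributed lower bounds on general graphs. Foerster et al. [9] use random cuts to defeat algorithms that know the graph in advance. We borrow both devices. Our high-girth graphs follow the idea of Bourgain and Yehudayoff [1] (see also [6]) of discretizing Möbius maps, together with Margulis's [15] use of free matrix groups.

## 2 Notation and Background

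Let $G=(L,R,E)$ have $n$ offline nodes $L$ and online nodes $R=\{1,\dots,m\}$, and put $N=m+n$. We write $\operatorname{dist}$ for hop distance and $\mathcal N_r(v)$ for the subgraph induced by the nodes within $r$ hops of $v$. The dimension $d$ and the error $\epsilon\in(0,\frac12]$ are fixed as $N$ grows.

### 2.1 Online Bayesian bipartite matching

The *attributes* $a=(w,p)$ consist of edge weights $w_e\ge0$ and arrival probabilities $p_t$. At time $t$, node $t$ arrives independently with probability $p_t$, and must then be matched or discarded. With available set $S\subseteq L$, the VTG satisfies $\mathcal V_G(S,m+1)=0$ and

$$\mathcal V_G(S,t)=(1-p_t)\mathcal V_G(S,t+1)+p_t\max\Big\{\mathcal V_G(S,t+1),\ \max_{u\in S,\,(u,t)\in E}\big(w_{ut}+\mathcal V_G(S\setminus\{u\},t+1)\big)\Big\}.$$

Then $\mathcal V(G)=\mathcal V(G,a):=\mathcal V_G(L,1)$ is the largest expected weight of any online algorithm. Every $\mathcal V_G(S,t)$ has the form $\mathcal V(G,a')$: set to zero the probabilities before time $t$ and the weights at nodes of $L\setminus S$. A guarantee for all attributes thus covers all states.

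In the b-RGG $G(m,n,\mathcal D,\Delta)$, nodes receive independent embeddings $x_v\sim\mathcal D$ in $[0,1]^d$. Nodes $u\in L$ and $t\in R$ are adjacent when $\|x_u-x_t\|_\infty\le\Delta$. We assume that $\mathcal D$ is *$\beta$-smooth*, meaning that its density is at most $\beta$, and set

$$\lambda=\beta N\Delta^d.$$

Expected degrees are at most $2^d\lambda$. For fixed $\beta$, the regime of [12] is $\lambda=O(1)$. The *skeleton* of $G$ is the graph with its node names, arrival order and embeddings. As in [12], the attributes are unrestricted, and they may depend on the skeleton.

### 2.2 Local functions

In [12], a function is *$r$-local* if it has the form $\varphi(\{\mathcal N_r(v)\}_v)$. VTG is *$(r,\epsilon,\delta)$-locally approximable* if some randomized polynomial-time $r$-local function has relative error at most $\epsilon$ with probability at least $1-\delta$.

If neighborhoods carry node names and $\varphi$ is unrestricted, then $\varphi$ can reassemble the input already for $r=1$. To speak of an optimal radius, one must restrict either $\varphi$ or the labels. We treat both options.

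**Definition 2.1.** An *$r$-local sum* on a skeleton is a function $h(a)=\sum_v\psi_v(a)$ in which $\psi_v$ depends only on the attributes in $\mathcal N_r(v)$. It is *$\epsilon$-accurate* if $|h(a)-\mathcal V(G,a)|\le\epsilon\,\mathcal V(G,a)$ for all $a$.

The functions $\psi_v$ may be chosen using the whole skeleton. This models a GNN with precomputed positional encodings whose scalar node outputs are summed. The estimator of [12] is a local sum.

**Definition 2.2.** An *anonymous $r$-local function* is any function, possibly randomized, of the multiset of rooted, attributed neighborhoods $\mathcal N_r(v)$. Each neighborhood is given up to isomorphisms that preserve the two sides and the relative arrival order.

## 3 Theoretical Guarantees

Section 3.1 builds partitions of small hop diameter, and Section 3.2 turns them into estimators. Appendix A contains complete proofs for this section and the next.

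### 3.1 Local graph decomposition

An *$(r,\epsilon)$-decomposition* is a random partition $\pi$ of the nodes with two properties. Any two nodes in one part are within $r$ hops in $G$, and each edge is cut with probability at most $\epsilon$. We write $G(\pi)$ for $G$ without the cut edges.

We start with a standard occupancy bound. Throughout, $K=\lceil6\lambda+3\log_2N\rceil$.

**Lemma 3.1.** *With probability at least $1-N^{-2}$, every cell of the grid of side $\Delta$ contains at most $K$ nodes.*

**Exponential shifts.** Fix $\gamma>0$ and an integer $\rho\ge1$. Each node $u$ draws an independent exponential variable $Y_u$ of rate $\gamma$. Each node $v$ joins the *center* $u$ that maximizes $\min(Y_u,\rho)-\operatorname{dist}(u,v)$, with ties going to the larger $Y_u$. This is a truncated form of the partition in [16]. Let $B_e$ be the set of nodes within $\rho$ hops of an endpoint of the edge $e$.

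**Lemma 3.2.** *Every node is within $\rho$ hops of its center, and $e$ is cut with probability at most $2\gamma+|B_e|\exp(-\gamma\rho)$.*

**The plane.** For $d\le2$, the occupancy of cells does not matter.

**Lemma 3.3.** *For $d\le2$, every choice of embeddings and of $\Delta$ gives a graph with an $(O(1/\epsilon),\epsilon)$-decomposition that can be sampled in polynomial time.*

*Proof sketch.* If two edges cross when drawn as segments, a third edge joins them. Hop distance is therefore comparable to distance in the intersection graph of the segments, which is comparable to a planar metric by [2]. ∎

Refining these partitions by a random grid makes the parts small enough for dynamic programming. For a sufficiently large absolute constant $C$, define

$$r^*=\begin{cases}C/\epsilon,&d\le2,\\ C\epsilon^{-1}\log(\lambda+\log N),&d\ge3.\end{cases}$$

**Theorem 3.4.** *For large $N$, on the event of Lemma 3.1, one can sample in polynomial time an $(r^*,\epsilon/2)$-decomposition whose parts have at most $(4d/\epsilon+2)^dK$ nodes.*

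### 3.2 Local approximation of value-to-go

The next lemma restates the argument of [12] for arbitrary partitions.

**Lemma 3.5.** *For every attributed graph $G$ there are numbers $z_e\in[0,w_e]$ with sum $\mathcal V(G)$ such that every partition $\pi$ satisfies*

$$\mathcal V(G)-\sum_{e\text{ cut by }\pi}z_e\ \le\ \mathcal V(G(\pi))=\sum_{U\in\pi}\mathcal V(G[U])\ \le\ \mathcal V(G).$$

Combined with the decomposition, it yields our main upper bound.

**Theorem 3.6.** *Let $\mathcal D$ be $\beta$-smooth, let $G\sim G(m,n,\mathcal D,\Delta)$, and let $N$ be sufficiently large.*

1. *A randomized polynomial-time procedure builds from the skeleton an $r^*$-local sum $h$ such that, with probability at least $1-1/N$,*
$$(1-\epsilon)\mathcal V(G,a)\le h(a)\le\mathcal V(G,a)\quad\text{for all }a.$$
2. *If $\lambda=O(\log N)$, then $h$ can be evaluated in polynomial time. In particular, VTG is $(r,\epsilon,1/N)$-locally approximable with $r=O(1/\epsilon)$ for $d\le2$ and $r=O(\epsilon^{-1}\log\log N)$ for $d\ge3$.*
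3. *If $\lambda=O(1)$, a polynomial-time anonymous $O(\epsilon^{-1}\log\log N)$-local function has relative error at most $\epsilon$ with probability at least $1-1/N$.*

*Proof sketch.* Sample $O(\epsilon^{-2}\log N)$ partitions. With high probability, no edge is cut by more than an $\epsilon$ fraction of them. This event does not involve the attributes, so the average of $\mathcal V(G(\pi))$ over the sample is accurate for all of them. Part 3 uses exponential shifts alone, which each neighborhood can simulate. ∎

The decomposition also supports decisions. Call an algorithm *greedy for $\pi$* if, at each arrival, it takes the action in $G$ that maximizes the immediate weight plus $\mathcal V_{G(\pi)}$ of the next state.

**Corollary 3.7.** *For $\pi$ drawn as in Theorem 3.4, the algorithm that is greedy for $\pi$ has expected weight at least $(1-\epsilon)\mathcal V(G)$. Given $\pi$, its decision at $t$ depends only on attributes and availability within $r^*+1$ hops of $t$.*

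With bounded weights and additive error, a constant radius suffices in every dimension.

**Proposition 3.8.** *Let $\lambda=O(1)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, some local sum of radius $O_{d,\lambda}(\epsilon^{-1}\log\frac1{\epsilon\delta})$ is within $\epsilon N$ of $\mathcal V(G,a)$ for all $a$ with weights in $[0,1]$.*

## 4 Lower Bounds

We now show that $r^*$ has the right order. Section 4.1 constructs hard instances, and Section 4.2 finds them inside b-RGGs.

### 4.1 Locally indistinguishable instances

A matching between two ordered sets is *increasing* if it preserves order.

**Lemma 4.1.** *For all large $\nu$ there is a simple bipartite graph $H$, with each side a copy of $\{0,\dots,\nu-1\}$, that has $M\ge16\nu$ edges, has girth $g=\Omega(\log\nu)$, and is an edge-disjoint union of 50 increasing matchings.*

**The graph $F$.** Set $Q=200$ and $p_0=1/(16Q)$, and fix an integer $k\ge6Q+2$.

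- Each vertex $i$ of $H$ gives two offline *literals* $(i,0)$ and $(i,1)$, and an online *variable node* adjacent to both.
- Each edge $(i,i')$ of $H$, with $i$ on the left, and each $(\alpha,\alpha')\in\{0,1\}^2$ give a *wire*. This is a path with $2k$ edges from $(i,\alpha)$ to $(i',\alpha')$. Its interior has $k$ online and $k-1$ offline nodes. Its first online node is its *clause node*.

The variable nodes come first in the arrival order, then the clause nodes, then the rest.

**The attributes $a_\sigma$.** Let $\sigma\in\{0,1\}^{E(H)}$. A wire of the edge $e$ is *active* if $\alpha\oplus\alpha'\ne\sigma_e$. A clause node has probability $p_0$ if its wire is active, and $0$ otherwise. All other probabilities, and all weights, equal $1$.

For $y\in\{0,1\}^{V(H)}$, let $(\partial y)_{ii'}=y_i\oplus y_{i'}$.

**Lemma 4.2.** *Every value $\mathcal V(F,a_\sigma)$ is at most $5kM$. For uniformly random $y$ and $\sigma$:*

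1. *(Gap) $\mathbb E\,\mathcal V(F,a_{\partial y})-\mathbb E\,\mathcal V(F,a_\sigma)\ge p_0M/8$.*
2. *(Indistinguishable) If $r\le kg/2$, then $a_{\partial y}$ and $a_\sigma$ have the same distribution on each $\mathcal N_r(v)$.*

*Proof sketch.* The literals left free by the variable nodes encode an assignment. Each parity equation it violates costs about $p_0$. The system $\partial y$ is satisfiable and a random system is far from satisfiable, but the two look alike on any tree. ∎

### 4.2 Embedding the instances

A *drawing with margin $\eta\in(0,1]$* places the nodes in $\mathbb R^d$ at pairwise $\ell_\infty$-distance at least $\eta$. An online node and an offline node must be at distance at most $1$ if they are adjacent, and at least $1+\eta$ otherwise.

**Lemma 4.3.** *The graph $F$ has a drawing in $\mathbb R^3$ with margin $1/(8Q\nu)$ and diameter at most $4k+4$.*

*Proof sketch.* Wires travel in tight bundles, taking steps of length $1$ in two coordinates at once. Tiny offsets in those two coordinates keep different wires nonadjacent, while the offset in the third can be rewritten freely. Three such steps realize any increasing matching. ∎

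The diameter does not depend on $\nu$. This is what allows large copies of $F$ to occur at random. We assume from now on that

$$\mathcal D\text{ is uniform},\qquad\min(m,n)=\Omega(N),\qquad 1/\log N\le N\Delta^d=o(\log N).\tag{$*$}$$

This includes $\Delta=\Theta(N^{-1/d})$. An *isolated copy* of a graph is an induced copy, preserving sides and arrival order, with no edges to the rest of $G$.

**Lemma 4.4.** *Assume $(*)$. Suppose a graph with ordered online nodes has $O(\sqrt{\log N})$ nodes and a drawing in $\mathbb R^d$ with diameter $O(1)$ and margin $\Omega(1/\sqrt{\log N})$. With probability $1-o(1)$, $G$ contains at least $\sqrt N$ disjoint isolated copies of it.*

**Theorem 4.5.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Assume $(*)$ and fix $\epsilon\le\epsilon_0$. Let $r\le c/\epsilon$ if $d\le2$, and $r\le c\,\epsilon^{-1}\log\log N$ if $d\ge3$.*

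1. *With probability $1-o(1)$, the skeleton has no $\epsilon$-accurate $r$-local sum.*
2. *If $d\ge3$, then for every anonymous $r$-local function, the attributes can be chosen from the skeleton so that its relative error exceeds $\epsilon$ with probability at least $\frac12-o(1)$.*

*Both statements hold with all weights equal to $1$ and with no limit on running time.*

The mean of a random local sum is a local sum. Part 1 therefore also rules out random local sums that, like the estimator of [12], take values in $[0,\mathcal V]$ and have relative error at most $\epsilon/2$ with probability $1-\epsilon/2$ on each input.

## 5 Conclusions

On sparse b-RGGs, the radius needed to approximate VTG is $\Theta(1/\epsilon)$ for $d\le2$ and $\Theta(\epsilon^{-1}\log\log N)$ for $d\ge3$. These asymptotic results describe what a network must see. They do not address training, and the constants are far from optimized.

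Two questions remain. Our planar estimator preprocesses the whole skeleton once. Can radius $O(1/\epsilon)$ be reached without this step? Our drawing uses the $\ell_\infty$ norm, as does the model of [12]. For which other norms does the transition occur at dimension three?

## References

[1] J. Bourgain, A. Yehudayoff. Expansion in $SL_2(\mathbb R)$ and monotone expanders. *GAFA*, 2013.

[2] H.-C. Chang, J. Conroy, Z. Tan, D. W. Zheng. $O(1)$-distortion planar emulators for string graphs. arXiv:2510.21700.

[3] Y.-J. Chang, Z. Li. The complexity of distributed approximation of packing and covering integer linear programs. *PODC*, 2023.

[4] J. Davies. String graphs are quasi-isometric to planar graphs. Preprint, 2025.

[5] D. Dubhashi, A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge, 2009.

[6] V. Dujmović, A. Sidiropoulos, D. R. Wood. Layouts of expander graphs. arXiv:1501.05020.

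[7] J. Fakcharoenphol, K. Talwar. An improved decomposition theorem for graphs excluding a fixed minor. *APPROX-RANDOM*, 2003.

[8] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[9] K.-T. Foerster, J. Hirvonen, S. Schmid, J. Suomela. On the power of preprocessing in decentralized network optimization. arXiv:1812.00854.

[10] S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. *SoCG*, 1999.

[11] S. Wagon. *The Banach–Tarski Paradox*. Cambridge, 1985.

[12] A. Hayderi, A. Saberi, E. Vitercik, A. Wikum. MAGNOLIA: Matching algorithms via GNNs for online value-to-go approximation. *ICML*, 2024. arXiv:2406.05959.

[13] P. Klein, S. Plotkin, S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.

[14] T. Le, M. Weber. On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069.

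[15] G. Margulis. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica*, 1982.

[16] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[17] G. Okada, S. Noda, J. Komiyama, A. Matsushita. Learning optimal dynamic matching via graph neural networks. arXiv:2607.28925.

[18] C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*, 2021.

[19] M. Penrose. *Random Geometric Graphs*. Oxford, 2003.

[20] Y. Teng, Z. Yang. Computational hardness of online stochastic matching. arXiv:2611.23157.

## A Proofs

We use Hoeffding's inequality, McDiarmid's inequality and the sub-Gaussian maximal inequality in their standard forms [5, 8].

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** Each cell has probability at most $\beta\Delta^d$. Given $x_v$, the probability that at least $K$ other nodes share its cell is at most

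$$\binom NK(\beta\Delta^d)^K\le(\mathrm e\lambda/K)^K\le2^{-K}\le N^{-3}.$$

Take a union bound over $v$. ∎

**Proof of Lemma 3.2.** A node gives itself a nonnegative score, and gives a negative score to every node more than $\rho$ hops away. This proves the first claim. It also shows that both ends of $e=(v,v')$ have their centers in $B_e$.

For $u\in B_e$, let $Z_u=Y_u-\operatorname{dist}(u,v)$. Every real $s$ satisfies $\Pr[Y_u>s+2]\ge\exp(-2\gamma)\Pr[Y_u>s]$. Conditioning on the other variables gives

$$\Pr\Big[Z_u>2+\max_{u'\ne u}Z_{u'}\Big]\ge\exp(-2\gamma)\Pr\Big[Z_u>\max_{u'\ne u}Z_{u'}\Big].$$

Summing over $u$, the largest $Z_u$ leads by more than $2$ with probability at least $\exp(-2\gamma)\ge1-2\gamma$.

With probability at least $1-|B_e|\exp(-\gamma\rho)$, no variable in $B_e$ is truncated. Replacing $v$ by $v'$ changes each score by at most $1$. So when both events hold, $v$ and $v'$ choose the same center. ∎

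**Proof of Lemma 3.3.** We use two known theorems, in which $c_1,c_2$ are absolute constants.

- **Planar emulators** [2, Theorem 1.1]. If $I$ is the unweighted intersection graph of a finite family of curves in the plane, there is an edge-weighted planar graph $P$ with $V(I)\subseteq V(P)$ and $\operatorname{dist}_I\le\operatorname{dist}_P\le c_1\operatorname{dist}_I$ on $V(I)$. It is computable in time polynomial in the size of a representation of $I$.
- **Planar decompositions** [13] (see also [10, 7]). Given an edge-weighted planar graph $P$ and $D>0$, one can sample in polynomial time a partition into parts of $\operatorname{dist}_P$-diameter at most $D$ that separates any vertices $x,y$ with probability at most $c_2\operatorname{dist}_P(x,y)/D$.

View $\mathbb R$ as a line in $\mathbb R^2$ if $d=1$. Draw the edges of $G$ as closed segments, and let $I$ be their intersection graph. The arrangement of segments is a representation of polynomial size.

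Suppose that $(u,t)$ and $(u',t')$ meet at a point $z$, where $u,u'\in L$. As in the familiar argument for unit disk graphs, the triangle inequality through $z$ gives

$$\|x_u-x_{t'}\|_\infty+\|x_{u'}-x_t\|_\infty\le\|x_u-x_t\|_\infty+\|x_{u'}-x_{t'}\|_\infty\le2\Delta.$$

Hence $(u,t')$ or $(u',t)$ is an edge, and the four endpoints are pairwise within three hops.

Choose an incident edge $e(v)$ for each non-isolated node $v$. Then

$$\operatorname{dist}_G(v,v')\le3\operatorname{dist}_I(e(v),e(v'))+1.$$

Moreover, $\operatorname{dist}_I(e(v),e(v'))\le2$ whenever $v$ and $v'$ are adjacent.

Partition the emulator of $I$ with $D=2c_1c_2/\epsilon$. Place $v$ in the part of $e(v)$, and make isolated nodes singletons. The parts have hop diameter at most $3D+1$, and each edge is cut with probability at most $2c_1c_2/D=\epsilon$. ∎

**Proof of Theorem 3.4.** We first obtain an $(r^*,\epsilon/4)$-decomposition. For $d\le2$, use Lemma 3.3. For $d\ge3$, use Lemma 3.2 with

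$$\gamma=\epsilon/16,\qquad\rho=\lceil32\epsilon^{-1}\ln K\rceil.\tag{1}$$

The parts have hop diameter at most $2\rho\le r^*$. The set $B_e$ lies in a cube of side $2(\rho+1)\Delta$, so $|B_e|\le(2\rho+3)^dK$. Also $\exp(-\gamma\rho)\le K^{-2}$. The cut probability is thus at most $\epsilon/8+(2\rho+3)^d/K$. This is at most $\epsilon/4$ for large $N$, because $K\ge3\log_2N$.

Now take the common refinement with a uniformly shifted grid of side $4d\Delta/\epsilon$. Each coordinate of this grid cuts a given edge with probability at most $\epsilon/(4d)$, so the total cut probability is at most $\epsilon/2$. Each cell of this grid meets at most $(4d/\epsilon+2)^d$ cells of side $\Delta$, which gives the size bound. ∎

**Proof of Lemma 3.5.** Fix an optimal online algorithm for $G$, and let $z_e$ be $w_e$ times the probability that it uses $e$. An algorithm on $G(\pi)$ can simulate it and keep only the uncut edges. This gives the first inequality.

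Every algorithm for $G(\pi)$ is an algorithm for $G$, which gives the last inequality. The equality follows by backward induction in the VTG recurrence, since the step at time $t$ affects only the summand of the part containing $t$. ∎

**Proof of Theorem 3.6.** *Part 1.* If the event of Lemma 3.1 fails, output $h=0$. Otherwise draw $\ell=\lceil8\epsilon^{-2}\ln N\rceil$ independent partitions $\pi_1,\dots,\pi_\ell$ from Theorem 3.4, and set

$$h(a)=\frac1\ell\sum_{j=1}^\ell\ \sum_{U\in\pi_j}\mathcal V(G[U],a).$$

Assigning each summand to a node of $U$ shows that $h$ is an $r^*$-local sum.

By Hoeffding's inequality, a given edge is cut by more than $\epsilon\ell$ of the partitions with probability at most $\exp(-\ell\epsilon^2/2)\le N^{-4}$. With overall probability at least $1-2N^{-2}$, the event of Lemma 3.1 holds and no edge is cut this often. Lemma 3.5 then gives $(1-\epsilon)\mathcal V(G,a)\le h(a)\le\mathcal V(G,a)$ for every $a$.

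*Part 2.* The recurrence computes $\mathcal V(G[U])$ in $2^{|U|}\operatorname{poly}(|U|)$ operations. If $\lambda=O(\log N)$, then $|U|=O(\log N)$.

*Part 3.* Use Lemma 3.2 with the parameters (1) and no grid. The calculation after (1) is valid in every dimension. So on the event of Lemma 3.1, each edge is cut with probability at most $\epsilon/4$.

Let $U_u$ be the possibly empty part with center $u$. It lies in $\mathcal N_\rho(u)$ and is determined by the variables in $\mathcal N_{2\rho}(u)$. It can therefore be sampled from the anonymous neighborhood $\mathcal N_{2\rho}(u)$.

Independently for each $u$, average $N^2$ samples of $\mathcal V(G[U_u])$, and add these averages. By Lemma 3.5, the result has mean in $[(1-\epsilon/4)\mathcal V(G),\mathcal V(G)]$. Its variance is at most

$$N^{-2}\,\mathbb E\sum_u\mathcal V(G[U_u])^2\le N^{-2}\,\mathcal V(G)^2.$$

By Chebyshev's inequality, the relative error exceeds $\epsilon$ with probability $O(\epsilon^{-2}N^{-2})$.

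It remains to bound the running time. The expected number of other nodes within $\ell_\infty$-distance $\rho\Delta$ of $x_u$ is at most $\lambda(2\rho)^d=o(\log N)$. By the calculation in Lemma 3.1, with probability at least $1-N^{-2}$, every $\mathcal N_\rho(u)$ has at most $4\log_2N$ nodes. We output $0$ if this fails, so the time is polynomial. The total failure probability is below $1/N$ for large $N$. ∎

**Proof of Corollary 3.7.** We show by backward induction that the algorithm collects at least $\mathcal V_{G(\pi)}(S,t)$ in expectation from every state $(S,t)$. By the induction hypothesis, its action earns at least the immediate weight plus $\mathcal V_{G(\pi)}$ of the next state. It maximizes this quantity over a set containing all actions available in $G(\pi)$, which completes the induction. Lemma 3.5 now gives the guarantee.

The advantage of matching $t$ to $u$ over skipping is

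$$w_{ut}+\mathcal V_{G(\pi)}(S\setminus\{u\},t+1)-\mathcal V_{G(\pi)}(S,t+1).$$

By additivity over parts, this involves only $w_{ut}$ and the part containing $u$. ∎

**Proof of Proposition 3.8.** Use Lemma 3.2 with $\gamma=\epsilon/2$, and let $h=\mathbb E_\pi\mathcal V(G(\pi))$. Grouping parts by center shows that $h$ is a $\rho$-local sum. Since $z_e\le1$ and $\mathcal V(G)\le N/2$, Lemma 3.5 gives

$$0\le\mathcal V(G)-h\le\epsilon N/2+\exp(-\epsilon\rho/2)\sum_e|B_e|.$$

The expected number of edges is at most $2^d\lambda N$. Given the positions of the ends of $e$, we have $\mathbb E|B_e|\le2+\lambda(2\rho+2)^d$. For a suitable $\rho=O_{d,\lambda}(\epsilon^{-1}\log\frac1{\epsilon\delta})$, the last term in the display therefore has expectation at most $\delta\epsilon N/2$. It does not depend on the attributes, so Markov's inequality finishes the proof. ∎

### A.2 Proofs for Section 4

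**Proof of Lemma 4.1.** *The matchings.* For $j=1,\dots,50$, let $\mathbf u_j=(1,j)^\top$ and $\mathbf v_j=(j,-1)^\top$. For a prime $q>50$, define

$$X_j=qI+\mathbf u_j\mathbf u_j^\top,\qquad\bar X_j=qI+\mathbf v_j\mathbf v_j^\top.$$

Let $f_j(x)=\frac{(q+1)x+j}{jx+q+j^2}$ be the Möbius map of $X_j$. Since $\bar X_j$ is the adjugate of $X_j$, its Möbius map is $f_j^{-1}$.

As $q\to\infty$, these maps tend to the identity in $C^1([-1,2])$. Fix $q$ so that, on $[-1,2]$, every $f_j^{\pm1}$ moves points by at most $0.1$ and has derivative in $[\frac12,2]$.

Matching $j$ joins each even left vertex $i\in[0.1\nu,0.9\nu)$ to the right vertex $\lfloor\nu f_j(i/\nu)\rfloor$. It is an increasing matching because $f_j'\ge\frac12$. The union of the matchings is a multigraph with at least $20\nu-50$ edges.

*Short cycles give approximate fixed points.* Take a cycle of length $\ell\le c_3\ln\nu$, where $c_3>0$ is a small constant. Parallel edges count as cycles of length two. Start at a left vertex $i$, and put $x=i/\nu$. The cycle uses matchings $j_1,\dots,j_\ell$, with consecutive indices distinct. Let

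$$W=\bar X_{j_\ell}X_{j_{\ell-1}}\cdots\bar X_{j_2}X_{j_1}=\begin{pmatrix}b_1&b_2\\b_3&b_4\end{pmatrix}.$$

After scaling by $1/\nu$, each step of the cycle applies the corresponding map $f_j^{\pm1}$ with error at most $2/\nu$. By induction, after $s$ steps the cycle is within $(2^{s+1}-2)/\nu$ of the exact orbit of $x$. For small $c_3$ this is below $1$, so the orbit stays in $[-1,2]$, where the derivative bound applies. Thus

$$\left|\frac{b_1x+b_2}{b_3x+b_4}-x\right|\le\frac{2^{\ell+1}}\nu.$$

Let $\Gamma$ bound the absolute row sums of all $X_j$ and $\bar X_j$. Then $|b_3x+b_4|\le\Gamma^\ell$, and for small $c_3$,

$$|b_3x^2+(b_4-b_1)x-b_2|\le2(2\Gamma)^\ell/\nu\le\nu^{-1/2}.\tag{2}$$

*Approximate fixed points are rare.* We reduce modulo $q$, as in classical proofs that rotation groups are free [11]. Since $\mathbf v_j^\top\mathbf u_{j'}=j-j'$,

$$W\equiv\pm\prod_{s<\ell}(j_{s+1}-j_s)\cdot\mathbf v_{j_\ell}\mathbf u_{j_1}^\top\pmod q.$$

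This has rank one over $\mathbb F_q$, so $W$ is not a scalar matrix. The integer polynomial in (2) is therefore nonzero. As its value at $x$ has magnitude less than $1$, it is nonconstant. Its leading coefficient has magnitude at least $1$, so $x$ is within $\nu^{-1/4}$ of one of its at most two complex roots.

Each index sequence thus admits $O(\nu^{3/4})$ starting vertices. For small $c_3$ there are at most $\nu^{1/8}$ sequences, so only $O(\nu^{7/8})$ left vertices lie on short cycles. Delete all edges at these vertices. At least $20\nu-O(\nu^{7/8})\ge16\nu$ edges remain, and the girth exceeds $c_3\ln\nu$. ∎

**Proof of Lemma 4.2.** The value is at most the number of online nodes, which is $2\nu+4kM\le5kM$.

*Gap.* Say that an assignment $y$ *serves* the wire from $(i,\alpha)$ to $(i',\alpha')$ if $y_i=\alpha$ or $y_{i'}=\alpha'$. Exactly one of the four wires of an edge $e$ is unserved, and it has $\alpha\oplus\alpha'=(\partial y)_e$. So it is active exactly when $(\partial y)_e\ne\sigma_e$.

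There are $2M$ active wires. Let $\tau(\sigma)$ be the minimum over $y$ of the Hamming distance between $\partial y$ and $\sigma$. An assignment serves at most $2M-\tau(\sigma)$ active wires. Put $V_0=2\nu+4(k-1)M$.

First let $\sigma=\partial y$, and consider the following algorithm.

- Match each variable node $i$ to $(i,1-y_i)$. Every active wire now has a free end. Designate one for each.
- When a clause node arrives and its designated literal is unclaimed, it claims that literal. All $k$ online nodes of its wire are then matched, as they arrive, to their neighbors in the direction of that literal.
- On every other wire, leave the clause node unmatched. Match the other $k-1$ online nodes to their neighbors in the direction of the clause node.

At most $Q$ wires meet a literal, so each active wire makes a claim with probability at least $p_0(1-Qp_0)=\frac{15}{16}p_0$. Hence

$$\mathcal V(F,a_{\partial y})\ge V_0+\tfrac{15}8p_0M.\tag{3}$$

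Now take any $\sigma$ and any algorithm. Condition on its decisions at the variable nodes, and suppose that it skips $s$ of them. Choosing one free literal per variable gives an assignment, and $s$ further literals are free. So at most $2M-\tau(\sigma)+Qs$ active wires have a free end at this time.

A wire can contribute $k$ matches only if its clause node arrives and it has a free end. Otherwise it contributes at most $k-1$. The clause arrivals are independent of the earlier decisions, so the expected weight is at most

$$V_0-s+p_0(2M-\tau(\sigma)+Qs)\le V_0+p_0(2M-\tau(\sigma)).$$

For fixed $y$ and uniform $\sigma$, the Hamming distance is $\operatorname{Bin}(M,\frac12)$, which is sub-Gaussian with variance proxy $M/4$. The maximal inequality over the $2^{2\nu}$ assignments gives

$$\mathbb E\,\tau(\sigma)\ge M/2-\sqrt{M\nu\ln2}\ge M/4.$$

Thus $\mathbb E\,\mathcal V(F,a_\sigma)\le V_0+\frac{14}8p_0M$. Together with (3), this proves the gap.

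*Indistinguishability.* Let $i$ be the vertex of $H$ to which $v$ belongs or, if $v$ is interior to a wire, the left end of that wire's edge. A path of length at most $r$ from $v$ traverses at most $r/(2k)$ whole wires and parts of two more. So the attributes in $\mathcal N_r(v)$ depend only on edges of $H$ with both ends within distance $g/4+2$ of $i$.

Since $2(g/4+2)+1<g$ for large $\nu$, these edges form a tree. For uniform $y$, the restriction of $\partial y$ to a tree is uniform. ∎

**Proof of Lemma 4.3.** *Layers.* Put the left variable nodes in layer $-1$ and the left literals in layer $0$. Put the interior nodes of each wire in layers $1,\dots,2k-1$. The right literals form layer $2k$, and the right variable nodes form layer $2k+1$. The online nodes are exactly those in odd layers.

*Labels.* Consider the wire from $(i,\alpha)$ to $(i',\alpha')$ whose edge lies in matching $j$. Encode the triple $(j,\alpha,\alpha')$ as a *color* $\chi\in\{0,\dots,Q-1\}$, and set

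$$A=Q(2i+\alpha)+\chi,\qquad A'=Q(2i'+\alpha')+\chi.$$

Each of $A$ and $A'$ determines the wire. Because the matchings are increasing, $A$ and $A'$ order the wires of any one color in the same way.

Give the literal $(i,\alpha)$ the interval $[Q(2i+\alpha),\,Q(2i+\alpha)+Q-1]$. Give the variable node $i$ the interval $[2Qi,\,2Qi+2Q-1]$.

*Positions.* Let $\eta=1/(8Q\nu)$ and $T=6Q$. Each node is placed at $P+\eta\mu$, with a coarse part $P\in\mathbb R^3$ and a fine part $\mu\in\{0,\dots,2Q\nu-1\}^3$. Note that $\eta\mu\in[0,\frac14]^3$. Layer $0$ has $P=0$, and each wire proceeds as follows.

| Layer $s$ | Change in $P$ from layer $s-1$ | $\mu$ in layer $s$ |
|---|---|---|
| $1,\dots,T$ | $(1,-1,\frac{\chi}{2Q})$ | $(A,A,A)$ |
| $T+1$ | $(1,-1,0)$ | $(A,A,A')$ |
| $T+2$ | $(1,0,-1)$ | $(A,A',A')$ |
| $T+3$ | $(\frac12,1,-1)$ | $(A',A',A')$ |
| $T+4,\dots,2T+3$ | $(1,-1,-\frac{\chi}{2Q})$ | $(A',A',A')$ |
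| $2T+4,\dots,2k-1$ | $(1,-1,0)$ | $(A',A',A')$ |

The last row may be empty. The first two coordinates of $P$ depend only on the layer. From layer $2T+3\le2k-1$ on, so does the third.

The steps into layers $0$, $2k$ and $2k+1$ change $P$ by $(1,-1,0)$. A literal or variable node with interval $[l,l']$ has $\mu=(l',l,0)$ on the left and $\mu=(l,l',0)$ on the right.

*Nonconsecutive layers.* An online node and an offline node in nonconsecutive layers are at least three layers apart. Their first coordinates differ by at least $\frac32-\frac14\ge1+\eta$.

*Consecutive layers.* Consider nodes $(P,\mu)$ in layer $s-1$ and $(\tilde P,\tilde\mu)$ in layer $s$. Suppose that $\tilde P-P$ equals $+1$ in coordinate $\iota$ and $-1$ in coordinate $\kappa$. Consider the conditions

$$\tilde\mu_\iota\le\mu_\iota\qquad\text{and}\qquad\tilde\mu_\kappa\ge\mu_\kappa.\tag{4}$$

If (4) fails, the distance is at least $1+\eta$. If (4) holds and the remaining coordinate of $\tilde P-P$ has magnitude at most $\frac12$, the distance is at most $1$. We check all cases.

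- *One node is a literal.* The remaining coordinate has magnitude at most $\frac12$. If the other node is on a wire, (4) says that its label ($A$ on the left, $A'$ on the right) lies in the literal's interval. If it is a variable node, (4) says that its interval contains the literal's. In both cases (4) is equivalent to adjacency in $F$.
- *Both nodes are on the same wire.* By the table, $\mu_\iota$ and $\mu_\kappa$ are unchanged and the remaining coordinate has magnitude at most $\frac12$. The distance is at most $1$.
- *Different wires, with $s\notin\{T+2,T+3\}$.* Here $(\iota,\kappa)=(1,2)$. Condition (4) would force the wires to have the same $A$ if $s\le T+1$, and the same $A'$ if $s\ge T+4$. So it fails.
- *Different wires of one color, with $s\in\{T+2,T+3\}$.* The differences $\tilde\mu_\iota-\mu_\iota$ and $\tilde\mu_\kappa-\mu_\kappa$ are nonzero and have the same sign. So (4) fails.
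- *Wires of different colors, with $s\in\{T+2,T+3\}$.* The first $T$ steps add $3\chi$ to the third coarse coordinate. These coordinates therefore differ by at least $3-1=2$, and the distance is at least $\frac74$.

Finally, nodes in one layer have the same $P_1$ and distinct $\mu_1$, and nodes in different layers are at least $\frac14$ apart. So all pairwise distances are at least $\eta$. Every node is within $2k+2$ of the origin. ∎

**Proof of Lemma 4.4.** We count isolated subgraphs in the usual way [19]. Let the graph have $s_0$ offline and $s_1$ online nodes, with $s=s_0+s_1$, and let $\eta$ be the margin.

Scale the drawing by $\Delta/(1+\eta/2)$. Adjacent pairs are now at distance at most $\Delta(1-\eta/3)$. Nonadjacent online–offline pairs are at distance at least $\Delta(1+\eta/3)$. Center a *target* cube of side $\eta\Delta/4$ at each node. The targets are disjoint, and moving nodes within their targets does not change the graph.

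For a constant $b$, a box of side $b\Delta$ contains a translate of all the targets at distance more than $\Delta$ from its boundary. Pack $\Omega(\Delta^{-d})=\Omega(N/\log N)$ disjoint such boxes into $[0,1]^d$.

Call a box *good* if each of its targets holds exactly one node, these nodes have the correct sides and arrival order, and the box holds no other node. A good box gives an isolated copy. With $\lambda=N\Delta^d$, a box is good with probability

$$\binom m{s_1}\frac{n!}{(n-s_0)!}\Big(\frac{\eta\Delta}4\Big)^{ds}\big(1-(b\Delta)^d\big)^{N-s}\ \ge\ \Big(\frac{\Omega(\lambda\eta^d)}{s}\Big)^{s}\exp(-2b^d\lambda).$$

By $(*)$, this is at least $\exp(-O(s\log\log N)-o(\log N))=N^{-o(1)}$.

The number of good boxes therefore has mean $N^{1-o(1)}$. Moving one node changes it by at most $2$. By McDiarmid's inequality, it is at least half its mean with probability $1-o(1)$. ∎

**Proof of Theorem 4.5.** All weights are $1$, and online nodes outside the chosen copies have probability $0$.

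*Part 1 for $d\le2$.* Let $k=\lfloor1/(5\epsilon)\rfloor$, and take a path with $2k$ edges whose two ends are online. Unit spacing on a line gives a drawing with margin $1$. By Lemma 4.4, $G$ contains an isolated copy with probability $1-o(1)$.

Give the ends probabilities $\theta,\theta'\in\{0,1\}$, and give the other online nodes of the path probability $1$. Arrivals are deterministic, so the value is the size of a maximum matching. This is $k-1$ if $\theta=\theta'=0$, and $k$ otherwise.

If $r<k$, no $r$-hop neighborhood contains both ends. Every $r$-local sum then satisfies

$$h(0,0)+h(1,1)=h(0,1)+h(1,0).$$

For the true values, the two sides differ by $1$. The four permitted errors total at most $4\epsilon k<1$, so $h$ is not $\epsilon$-accurate.

*Part 1 for $d\ge3$.* Take

$$\nu=\lfloor\sqrt{\ln N}\rfloor,\qquad k=\lfloor p_0/(100\epsilon)\rfloor,$$

and choose $\epsilon_0$ so that $k\ge6Q+2$. Then $kg/2=\Omega(\epsilon^{-1}\log\log N)$, so $r\le kg/2$ if $c$ is small.

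Since $M\le50\nu$, the graph $F$ has $O(\sqrt{\log N})$ nodes. Pad the drawing of Lemma 4.3 with zero coordinates. By Lemma 4.4, $G$ contains $\sqrt N$ disjoint isolated copies of $F$ with probability $1-o(1)$. Fix such a skeleton.

Put the attributes $a_\sigma$ on one copy. By Lemma 4.2(2) and linearity of expectation, every $r$-local sum satisfies $\mathbb E\,h(a_{\partial y})=\mathbb E\,h(a_\sigma)$. If $h$ were $\epsilon$-accurate, its error on each of these inputs would be at most $5\epsilon kM\le p_0M/20$. The two expected values of $\mathcal V$ would then differ by at most $p_0M/10$. This contradicts Lemma 4.2(1).

*Part 2.* On the same skeleton, index $Z=2^{M+2\nu}\le\sqrt N$ of the copies by the pairs $(\sigma,y)$. Form two inputs. The first puts $a_{\partial y}$ on copy $(\sigma,y)$, and the second puts $a_\sigma$ on it.

By Lemma 4.2(2), applied to each node of $F$, the two inputs have the same multiset of anonymous $r$-hop neighborhoods. An anonymous $r$-local function therefore has the same output distribution on both.

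Their values differ by at least $Zp_0M/8$, while each permitted error is at most $Zp_0M/20$. No output is acceptable for both inputs, so the function fails on one of them with probability at least $\frac12$. Choosing that input for each skeleton completes the proof. ∎
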